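# How Many Loops Does a Robust Oscillator Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagpal, Nair, Parise and Anderson distribute a fixed amount of edge weight over a network of coupled phase-oscillators so as to minimize the worst vulnerability among $l$ disturbed nodes. We ask how well this can be done if the weighted network may contain only $c$ independent loops. For every planar topology, and more generally every topology excluding a fixed minor, we determine the constrained optimum up to a constant factor, for every $c$ and every set of disturbed nodes. It is the unconstrained optimum plus the square of an explicit convex program in the graph distances. For radial networks ($c=0$) the formula holds on all graphs. The worst loss from allowing only $c$ loops on a planar topology is a factor $\Theta(\log(2+l/(c+1)))$, whatever the size of the network. On a planar electric grid, one choice of transmission lines with fewer than $2l$ loops can match every susceptance assignment, at all disturbed buses at once, within a constant factor.

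**Index Terms.** Coupled phase-oscillators, effective resistance, majorizing measures, planar graphs, radial networks, robust network design.

## I. Introduction

Networks that carry a flow range from trees, such as electric distribution systems, to meshes, such as high voltage grids. Loops help a network absorb fluctuations, but each one requires an additional line. This raises two questions:

1. How much robustness is lost when the number of loops is limited?
2. How many loops bring a network within a constant factor of the best design?

We study these questions in the model of Nagpal et al. [1]. Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. Node $i$ carries a phase angle governed by

$$\dot\theta_i=\omega_i-\sum_{j:\,ij\in E}b_{ij}\sin(\theta_i-\theta_j).\tag{1}$$

The designer chooses weights $b_{ij}\ge0$ of total one, and expects disturbances on a set $V'\subseteq V$ of $l\ge1$ nodes. In a power grid the weights are susceptances and $V'$ consists of the buses with renewable generation. An edge of weight zero is absent, so the weights also determine the number of loops.

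**Notation.** We write $d$ for hop distance in $G$, $d_H$ for hop distance in a subgraph $H$, and $\bar d_H(k)=n^{-1}\sum_v d_H(k,v)$. Let $B(k,r)=\{v:d(k,v)\le r\}$ and $D=\max_{j,k\in V'}d(j,k)$. For $u\in\mathbb R^V$, $\bar u$ is its mean and $\nabla_e u$ is its absolute difference across the edge $e$. For weights $w\ge0$, put $|w|=\sum_e w_e$ and $\mathcal E_w(u)=\sum_e w_e(\nabla_eu)^2$. The *$w$-resistance* of a walk is the sum of $1/w_e$ along it. Finally, $C$ denotes an absolute constant and $C_h$ a constant depending only on $h$. Both may change between occurrences.

### A. Vulnerability Measure

Tyloo et al. [2] measure the vulnerability of node $k$ by the mean square spread of frequencies caused by slow noise in $\omega_k$. For small phase differences this is proportional to $\hat{\mathcal M}_k(b)=\mathbb L^\dagger_{kk}$, where $\mathbb L$ is the weighted Laplacian [1]. This measure and the effective resistance $\Omega_{ij}$ have the standard variational forms

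$$\hat{\mathcal M}_k(b)=\max_u\frac{(u_k-\bar u)^2}{\mathcal E_b(u)},\qquad \Omega_{ij}(b)=\max_u\frac{(u_i-u_j)^2}{\mathcal E_b(u)},\tag{2}$$

with maxima over nonconstant $u$. When $|b|=1$, the test vector $d(i,\cdot)$ and the triangle inequality give

$$d(i,j)\le\Omega_{ij}(b)^{1/2}\le\hat{\mathcal M}_i(b)^{1/2}+\hat{\mathcal M}_j(b)^{1/2}.\tag{3}$$

### B. Existing Literature and Contributions

Convex weight allocation has been studied for total effective resistance [3], nodal vulnerability [1], and the expected cost of synchronization [4]. These programs do not limit the number of loops. Fluctuating loads are known to create loops in optimal transport networks [5], [6]. The onset of loops as the cost of an edge changes is analyzed in [7] and, for resistance objectives, in [8]. Selecting a spanning tree when resistances are fixed is studied in [9].

Two earlier results are quantitatively closest to ours. Balister et al. [10] find the order of the optimal energy of river trees on lattices, an averaged analogue of the case $c=0$ of Theorem 9. Ultrasparsifiers approximate an entire Laplacian using $c$ loops, with a loss of $n/c$ times logarithmic factors [11]. We know of no earlier estimate of the optimal vulnerability as a function of the number of loops.

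This work makes three contributions. First, it determines that function up to constants on every instance excluding a fixed minor (Theorem 1). Second, it finds the worst possible loss on such instances and the full trade-off on the square lattice (Corollary 8, Theorems 9 and 10). Third, it gives a single topology with $O(l)$ loops that serves all weight assignments (Theorem 12).

Several tools are borrowed. Our functional is a truncation of the majorizing measure integral for processes with square-integrable increments [12], [13]. Lemma 5 is a chaining argument in that tradition, and the minimax step in Proposition 4 is a device due to Fernique. Sampling demands to estimate a concave cost is familiar from network design [14]. Lemma 6 adapts the Steiner point removal construction of Filtser [15] and Chang et al. [16], and Lemma 7 adapts the transfer of capacities used for flow sparsifiers [17].

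Section II states the problem and the main theorem, and Section III proves it. Section IV evaluates the formula on canonical graphs. Section V treats the electric grid. Two longer proofs are in the Appendix.

## II. Problem Formulation

Let $G(b)$ be the spanning subgraph of edges with positive weight, and let

$$\mathcal X=\{b\in\mathbb R^E:b\ge0,\ |b|=1,\ G(b)\text{ is connected}\}.$$

The number of *loops* of a connected graph is its number of edges, minus its number of nodes, plus one. For an integer $c\ge0$, define

$$\mathcal V_c=\min\Big\{\max_{k\in V'}\hat{\mathcal M}_k(b):b\in\mathcal X,\ G(b)\text{ has at most }c\text{ loops}\Big\}.\tag{4}$$

Let $\mathcal V$ be the same minimum with no limit on loops. This is the basic problem of [1], before a synchronization constraint is added. The minima are attained because, by (2), $\hat{\mathcal M}_k(b)\to\infty$ as $b$ approaches a disconnected weighting. Clearly $\mathcal V\le\mathcal V_c$, and (3) gives $D\le2\sqrt{\mathcal V}$.

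The feasible set in (4) is not convex in general. We compare (4) with a convex problem that involves only distances. For real $q\ge1$ and a probability measure $\mu$ on $V$, set

$$I_q(\mu,k)=\sum_{r=0}^{D-1}\Big(\mu(B(k,r))^{-1/2}-\sqrt q\Big)_+,\qquad 
\Gamma(q)=\min_{\mu(V')=1}\ \max_{k\in V'}I_q(\mu,k).\tag{5}$$

Each $I_q(\cdot,k)$ is convex. The uniform measure on $V'$ shows that $\Gamma(q)=0$ for $q\ge l$.

**Theorem 1.** *For every $G$, $V'$ and $c$,*

$$\mathcal V_c\ge C^{-1}\big(\mathcal V+\Gamma(c+1)^2\big).$$

*If $G$ has no $K_h$ minor, then also*

$$\mathcal V_c\le C_h\big(\mathcal V+\Gamma(c+1)^2\big).$$

*For $c=0$, the upper bound holds on every graph with an absolute constant.*

Planar graphs are covered by $h=5$.

## III. Optimization Framework

### A. Preliminary Estimates

One disturbed node never requires a loop. The following is an instance of Elfving's theorem on optimal designs [18].

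**Lemma 2.** *Let $H$ be a connected spanning subgraph of $G$. The minimum of $\hat{\mathcal M}_k(b)$ over $b\in\mathcal X$ supported on $H$ is $\bar d_H(k)^2$, and a tree attains it.*

*Proof.* The vector $u=d_H(k,\cdot)$ in (2) gives the lower bound. Conversely, take a breadth-first tree of $H$ rooted at $k$, and let $n_e$ count the nodes below $e$. The weights $b_e=n_e/(n\bar d_H(k))$ sum to one, and

$$|u_k-\bar u|\le\bar d_H(k)\sum_eb_e\nabla_eu\le\bar d_H(k)\,\mathcal E_b(u)^{1/2}.\qquad\blacksquare$$

Measures on all of $V$ may be used to bound $\Gamma$. Moving the mass of each node to a nearest node of $V'$ sends $B(k,\lfloor r/2\rfloor)$ into $B(k,r)$ for every $k\in V'$. Hence every probability measure $\mu$ on $V$ satisfies

$$\Gamma(q)\le2\max_{k\in V'}I_q(\mu,k).\tag{6}$$

The next proposition, proved in Appendix A, controls the dependence on $q$.

**Proposition 3.** *On every graph, for $1\le q\le q'$,*

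$$\Gamma(q)\le3\Gamma(q')+C\sqrt{\mathcal V\ln(2q'/q)}.$$

### B. Lower Bound

**Proposition 4.** *On every graph, $\Gamma(c+1)^2\le C\mathcal V_c$.*

*Proof.* Let $b$ attain $\mathcal V_c$. Fix $o\in V'$ and a spanning tree $T$ of $G(b)$. Let $S_0$ consist of $o$ and the ends of the at most $c$ edges of $G(b)$ outside $T$. Form $S$ by adding the nodes of degree at least three in the smallest subtree of $T$ containing $S_0$. Then $|S|\le2|S_0|\le4(c+1)$. Each component of $G(b)-S$ is a tree joined to $S$ by at most two edges, since three such edges would place a branch node of that subtree inside the component.

Short $S$ to a single node. By (3), the effective resistance from $k\in V'$ to $S$ is at most $4\mathcal V_c$. At most two paths lead from $k$ to $S$. If there are two, this resistance has the form $\alpha+\beta\gamma/(\beta+\gamma)$, which is at least $\frac12(\alpha+\min\{\beta,\gamma\})$. So some path $P_k$ from $k$ to $S$ has $b$-resistance at most $8\mathcal V_c$.

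Let $p$ be any probability measure on $V'$, and put $p_e=\sum_{k:\,e\in P_k}p_k$. By Cauchy–Schwarz,

$$\sum_e\sqrt{p_e}\le\Big(\sum_{e:\,b_e>0} p_e/b_e\Big)^{1/2}\le\sqrt{8\mathcal V_c}.\tag{7}$$

For $t>0$, take independent Poisson variables $Z_k$, $k\in V'$, with means $tp_k$. Let $\delta_k$ count the integers $0\le r<d(k,S)$ for which $Z_k=1$ and all other variables in $B(k,r)$ vanish. Then

$$\mathbb E\,\delta_k=tp_k\sum_{r<d(k,S)}e^{-tp(B(k,r))}.$$

If $j\ne k$ and $\delta_j,\delta_k>0$, then $d(j,k)\ge\max\{\delta_j,\delta_k\}$. Thus the first $\lceil\delta_k/2\rceil$ nodes of $P_k$, taken over all $k$, are distinct. Each is an end of an edge of $\bigcup_{Z_k>0}P_k$, so this union has at least $\frac14\sum_k\delta_k$ edges. Taking expectations gives

$$t\sum_kp_k\sum_{r<d(k,S)}e^{-tp(B(k,r))}\le4\sum_e(1-e^{-tp_e}).$$

Multiply by $t^{-3/2}$ and integrate over $t>0$. Since $\int_0^\infty t^{-1/2}e^{-tx}dt=\sqrt{\pi/x}$ and $\int_0^\infty t^{-3/2}(1-e^{-tx})dt=2\sqrt{\pi x}$, we obtain

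$$\sum_{k:\,p_k>0}p_k\sum_{r<d(k,S)}p(B(k,r))^{-1/2}\le8\sum_e\sqrt{p_e}.\tag{8}$$

Let $\mu_p$ be the average of $p$, the uniform measure on $S$, and the uniform measure on $V$. For $q'=12(c+1)$, the terms of $I_{q'}(\mu_p,k)$ with $r\ge d(k,S)$ vanish. By (7) and (8),

$$\sum_kp_kI_{q'}(\mu_p,k)\le8\sqrt{24\,\mathcal V_c}\le40\sqrt{\mathcal V_c}.$$

Restrict $\mu$ to the compact convex set of probability measures with all masses at least $1/(3n)$, which contains every $\mu_p$. There $\sum_kp_kI_{q'}(\mu,k)$ is continuous, convex in $\mu$ and linear in $p$. The minimax theorem gives one $\mu$ with $I_{q'}(\mu,k)\le40\sqrt{\mathcal V_c}$ for all $k\in V'$. Now apply (6), Proposition 3 and $\mathcal V\le\mathcal V_c$. $\blacksquare$

### C. Connecting Disturbed Nodes to Hubs

The matching design has a meshed core on a few hubs, and trees that lead the disturbed nodes to the core. We first choose the hubs.

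**Lemma 5.** *Let $G$ be arbitrary, $q\ge1$, and $\Lambda=\Gamma(q)+\sqrt{\mathcal V}$. There are a set $N\subseteq V'$ with $1\le|N|\le q$ and weights $w$ with $|w|\le C\Lambda$ such that every $k\in V'$ has a walk to $N$ with $w$-resistance at most $C\Lambda$ and at most $C\Lambda/\sqrt q$ edges.*

*Proof.* Let $\mu$ attain $\Gamma(q_0)$, where $q_0=\max\{1,q/64\}$. It is positive on all of $V'$. Let $a$ be the largest integer with $16^a\le q$. For $j\ge a$, let $r_j(k)$ be the least integer $r\ge0$ with $\mu(B(k,r))\ge16^{-j}$. This is $1$-Lipschitz in $k$, nonincreasing in $j$, and zero on $V'$ at some level $J>a$.

For $k\in V'$, write $x_r=\mu(B(k,r))^{-1/2}$. Then $r_j(k)$ counts the $r<D$ with $x_r>4^j$, so

$$\Sigma(k):=\sum_{j\ge a}4^jr_j(k)\le\frac43\sum_{r<D:\ x_r>4^a}x_r\le3(\Gamma(q_0)+D)\le C\Lambda.\tag{9}$$

The second inequality uses $4^a>2\sqrt{q_0}$ when $q\ge64$, and $q_0=1$ otherwise. The last uses Proposition 3.

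For each $j$, build $N_j$ by scanning $V'$ in nondecreasing order of $r_j$, and selecting $k$ if its distance to every node already selected exceeds $4r_j(k)$. Then $d(k,N_j)\le4r_j(k)$ for all $k\in V'$. The balls $B(y,r_j(y))$, $y\in N_j$, are disjoint, so $|N_j|\le16^j$. Moreover,

$$r_j(v)\ge\tfrac34r_j(y)\qquad\text{for }y\in N_j,\ v\in V'\cap B(y,r_j(y)).\tag{10}$$

Otherwise $v$ is scanned before $y$, and some node selected before $y$ is within distance $r_j(y)+4r_j(v)<4r_j(y)$ of $y$, a contradiction.

Set $N=N_a$, and note that $N_J=V'$. For $a\le j<J$ and $y\in N_{j+1}$, choose a shortest path from $y$ to $N_j$, called the *link* of $y$ at level $j$. Define $w$ by adding $4^{-j}$ to every edge of every link at level $j$.

The link of $y$ has at most $4r_j(y)$ edges. For $v\in V'\cap B(y,r_{j+1}(y))$, (10) gives $r_j(y)\le r_j(v)+r_{j+1}(y)\le3r_j(v)$. These balls are disjoint and have mass at least $16^{-j-1}$. Averaging over them yields

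$$|w|\le\sum_j4^{-j}\cdot12\cdot16^{j+1}\sum_{v\in V'}\mu_vr_j(v)\le192\max_{v\in V'}\Sigma(v).$$

Starting from $k$, follow links through $N_{J-1},\dots,N_a$. Let $s_j$ be the number of edges used after the link at level $j$, with $s_J=0$. That link has length at most $s_{j+1}+d(k,N_j)$, so $s_j\le2s_{j+1}+4r_j(k)$. Multiplying by $4^j$ and summing gives $\sum_j4^js_j\le8\Sigma(k)$. The walk therefore has $w$-resistance at most $8\Sigma(k)$, and length $s_a\le8\cdot4^{-a}\Sigma(k)\le32\Sigma(k)/\sqrt q$. The lemma follows from (9). $\blacksquare$

### D. A Core with Few Loops

We use three published facts about graphs with no $K_h$ minor.

- **(P1)** (Mader [19].) Such a simple graph on $s$ nodes has at most $\kappa(s-1)$ edges, where $\kappa=\kappa(h)\ge1$. For planar graphs one may take $\kappa=3$.
- **(P2)** (Chang et al. [16, Thm. 1.2], applied to each component.) There is an integer $\tau=\tau(h)\ge1$ with the following property. For every $\Delta\ge1$, the nodes can be partitioned into *clusters*, each inducing a connected subgraph of diameter at most $\Delta$, so that any two nodes at distance at most $\Delta$ are joined by a chain of at most $\tau$ clusters. In a *chain*, consecutive clusters are adjacent.
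- **(P3)** (Călinescu, Karloff and Rabani, and Lee and Naor; see [17, Thm. 2.2] and the sentence following it.) For every nonempty $N\subseteq V$ there is a random map $\phi:V\to N$, fixing $N$ pointwise, with $\mathbb E\,d(\phi(i),\phi(j))\le C_h$ for every edge $ij$.

**Lemma 6.** *Let $G$ have no $K_h$ minor, and let $N\subseteq V$ be nonempty. There are a spanning forest $F$, with one tree rooted at each node of $N$, and a set $A$ of at most $\kappa(|N|-1)$ further edges, such that:*

1. *every node $v$ has depth at most $C_h\,d(v,N)$ in $F$;*
2. *$H=F\cup A$ satisfies $d_H(v,s)\le C_h\,d(v,s)$ for all $v\in V$ and $s\in N$.*

The proof is in Appendix B. The graph $H$ has at most $(\kappa-1)(|N|-1)$ loops. Its *core* $H^\circ$ consists of $N$, the edges of $A$, and the forest paths from the ends of those edges to their roots. The rest of $H$ consists of pendant trees. Thus $H^\circ$ is connected, has as many loops as $H$, and inherits its distances from $H$.

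**Lemma 7.** *For every $b\in\mathcal X$ there are weights $b^\circ$ on $H^\circ$, with $|b^\circ|\le C_h$, such that*

$$(u_s-u_t)^2\le C_h\,\Omega_{st}(b)\,\mathcal E_{b^\circ}(u)\qquad\text{for all }s,t\in N,\ u\in\mathbb R^V.$$

*Proof.* Take $\phi$ from (P3). For $ij\in E$, let $Q_{ij}$ be a shortest path in $H^\circ$ from $\phi(i)$ to $\phi(j)$. By Lemma 6, its expected length is at most some $\lambda=\lambda(h)$. Define

$$b^\circ_e=\sum_{ij\in E}b_{ij}\Pr(e\in Q_{ij}),$$

so that $|b^\circ|\le\lambda$. The vector $\tilde u_i=\mathbb E\,u_{\phi(i)}$ agrees with $u$ on $N$, and Cauchy–Schwarz gives

$$(\tilde u_i-\tilde u_j)^2\le\lambda\,\mathbb E\sum_{e\in Q_{ij}}(\nabla_eu)^2.$$

Hence $\mathcal E_b(\tilde u)\le\lambda\mathcal E_{b^\circ}(u)$. Apply (2) to $\tilde u$. $\blacksquare$

### E. Assembling the Network

The walks of Lemma 5 may cross each other and the core many times, so their union with the core can have too many loops. We stop each walk at the core and strengthen the part of the core where walks can arrive.

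*Proof of Theorem 1.* The lower bound follows from Proposition 4 and $\mathcal V\le\mathcal V_c$.

For the upper bound, let $q=1+c/\kappa$, and take $\Lambda$, $N$ and $w$ from Lemma 5. Since $q\le c+1\le\kappa q$, Proposition 3 gives $\Lambda\le C_h(\Gamma(c+1)+\sqrt{\mathcal V})$. It therefore suffices to prove $\mathcal V_c\le C_h\Lambda^2$.

Let $H^\circ$ be the core for $N$. It has at most $c$ loops. Fix $o\in N$, and apply Lemma 7 to weights attaining $\mathcal V$. By (3),

$$|u_s-u_o|\le C_h\Lambda\,\mathcal E_{b^\circ}(u)^{1/2}\qquad(s\in N).\tag{11}$$

If $c=0$, then $N=\{o\}$, and we take $H^\circ=\{o\}$ and $b^\circ=0$. In that case (P1)–(P3) are not used and all constants are absolute.

*Step 1: strengthen the core near the hubs.* Let $\ell=C\Lambda/\sqrt q$ be the length bound in Lemma 5, and let $W$ be the set of core nodes within distance $\ell$ of $N$ in $G$. The forest path from a node of $W$ to its root lies in the core and has at most $C_h\ell$ edges. If it is nontrivial, it is a final segment of one of the at most $2\kappa q$ forest paths defining the core. The union of these segments therefore has at most $C_hq\ell$ edges. Give each of them weight $1/\sqrt q$. The total weight, and the resistance of each segment, are then at most $C_h\Lambda$.

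*Step 2: attach the disturbed nodes.* Cut each walk of Lemma 5 at its first core node, which lies in $W$. Delete from $G$ the core nodes outside $W$ and the edges with $w_e=0$. In what remains, take a shortest-path forest rooted at $W$ for the lengths $1/w_e$, and retain the paths that start in $V'$. Each retained tree meets the core only in its root, so no loop is added. Each retained path has $w$-resistance at most $C\Lambda$. Since $|w|\le C\Lambda$, Cauchy–Schwarz shows that it has at most $C\Lambda$ edges.

Let $w'$ be the weights from Step 1 plus the restriction of $w$ to the retained paths. Then $|w'|\le C_h\Lambda$, and each $k\in V'$ has a path of $w'$-resistance at most $C_h\Lambda$ to some $s(k)\in N$. Hence

$$|u_k-u_{s(k)}|\le C_h\Lambda\,\mathcal E_{w'/\Lambda}(u)^{1/2}.\tag{12}$$

*Step 3: attach the remaining nodes.* Use a breadth-first forest of $G$ rooted at the nodes already included. This produces a connected spanning subgraph $G'$ with at most $c$ loops. In $G'$, a node $v$ reaches some core node $z$ within $d(v,o)+C\Lambda$ steps. Thus $d(z,o)\le2d(v,o)+C\Lambda$, and Lemma 6 gives

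$$d_{G'}(v,o)\le C_h\big(d(v,o)+\Lambda\big).$$

Lemma 2 gives $\bar d_G(o)\le\sqrt{\mathcal V}$, so $\bar d_{G'}(o)\le C_h\Lambda$. By Lemma 2 again, some $b^1\in\mathcal X$ supported on $G'$ satisfies

$$|u_o-\bar u|\le C_h\Lambda\,\mathcal E_{b^1}(u)^{1/2}.\tag{13}$$

The weights $b^\circ+w'/\Lambda+b^1$ are supported on $G'$, connect all nodes, and have total at most $C_h$. Normalize them to $b'\in\mathcal X$. Adding (11)–(13) and using (2) gives $\hat{\mathcal M}_k(b')\le C_h\Lambda^2$ for every $k\in V'$. $\blacksquare$

## IV. Interpretations

### A. Graph Theoretic Analysis

The term $\Gamma(c+1)^2$ is the cost of gathering the disturbed nodes, by trees, into about $c+1$ groups. Balls of mass at least $1/(c+1)$ contribute nothing to (5), because the core takes over at that scale. The cost is at most logarithmic in the average size of a group.

**Corollary 8.** *Every graph satisfies $\mathcal V_0\le C\ln(2+l)\,\mathcal V$. If $G$ has no $K_h$ minor, then for every $c$,*

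$$\mathcal V_c\le C_h\ln\Big(2+\frac l{c+1}\Big)\mathcal V.$$

*Proof.* If $c+1\ge l$, then $\Gamma(c+1)=0$. Otherwise Proposition 3 with $q'=l$ gives $\Gamma(c+1)^2\le C\mathcal V\ln(2l/(c+1))$. Apply Theorem 1. $\blacksquare$

### B. Analytical Formulations for Canonical Graphs

We use the classical fact that effective resistances in the $s\times s$ lattice with unit weights are at most $C\ln s$ [20, Ch. 2]. We also use $\hat{\mathcal M}_k\le\max_j\Omega_{kj}$, which follows from (2), and

$$x(\ln x-1)\le\sum_{1\le i\le x}\Big(\frac xi-1\Big)\le x(\ln x+1)\qquad(x\ge1).\tag{14}$$

**Theorem 9.** *Let $G$ be the $s\times s$ lattice, with $n=s^2$ and $V'=V$. For $0\le c<n$, up to absolute constant factors,*

$$\mathcal V\asymp n\ln n,\qquad \mathcal V_c\asymp n\Big(\ln n+\ln^2\frac n{c+1}\Big).$$

*Proof.* Let $1\le q\le n$. For $r<D$, the ball $B(k,r)$ contains a square with at least $(r+1)^2/4$ nodes. The uniform measure and (14) give

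$$\Gamma(q)\le2\sqrt n\,\big(1+\ln(2\sqrt{n/q})\big).$$

Conversely, a node lies in at most $2(r+1)^2$ balls of radius $r$. So for any $\mu$, the mean of $\mu(B(k,r))$ over $k$ is at most $2(r+1)^2/n$. The sum in (5) is unchanged if extended to all $r\ge0$. Averaging it over $k$ and applying Jensen's inequality gives

$$\Gamma(q)\ge\sum_{r\ge0}\Big(\frac{\sqrt{n/2}}{r+1}-\sqrt q\Big)_+\ge\sqrt{n/2}\,\Big(\ln\sqrt{n/(2q)}-1\Big).\tag{15}$$

Uniform edge weights give $\mathcal V\le Cn\ln n$. Proposition 3 gives $\Gamma(1)^2\le C\mathcal V\ln(2n)$, which with (15) yields $\mathcal V\ge C^{-1}n\ln n$ for large $n$. For bounded $n$, Lemma 2 gives $\mathcal V\ge1/4$. Theorem 1 completes the proof. $\blacksquare$

On the lattice, a bounded loss is therefore possible exactly when $c+1\ge n\,e^{-O(\sqrt{\ln n})}$. A vanishing fraction of the available loops suffices, while $n^{0.99}$ loops improve on the best tree by only a constant factor.

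Corollary 8 is sharp for every pair $(l,c)$.

**Theorem 10.** *For all $l\ge1$ and $c\ge0$ there is a planar instance with $l$ disturbed nodes and*

$$\mathcal V_c\ge C^{-1}\ln\Big(2+\frac l{c+1}\Big)\mathcal V.$$

*Proof.* Put $q=c+1$ and $s=\lfloor\sqrt{(l-1)/q}\rfloor$. If $s<20$, the logarithm is bounded and $\mathcal V_c\ge\mathcal V$ suffices. Otherwise take $q$ copies of the $s\times s$ lattice, and join one corner of each to a new central node. Add leaves at the center until there are $l$ nodes, and let $V'=V$. Uniform weights give $\mathcal V\le Cl\ln s$.

At least $qs^2/2$ lattice nodes are at distance $s/2$ or more from their attached corner. For $r+1\le s/2$, the balls of radius $r$ about them stay in their own lattices. Averaging over these nodes as in (15) gives

$$\Gamma(q)\ge\sqrt q\sum_{1\le i\le s/2}\Big(\frac s{2i}-1\Big)\ge C^{-1}\sqrt l\,\ln s.$$

By Theorem 1, $\mathcal V_c/\mathcal V\ge C^{-1}\ln s$. $\blacksquare$

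The constant factor cannot be brought close to one with a number of loops depending only on $l$.

**Proposition 11.** *Let $G=K_{2,n-2}$ with $n\ge c+3$, and let $V'=\{1,2\}$ be the side of size two. Then $\mathcal V<2$ and $\mathcal V_c\ge4(1-(c+3)/n)^2$.*

*Proof.* With uniform weights, the Laplacian eigenvectors $(1,-1,0,\dots,0)$ and $(n-2,n-2,-2,\dots,-2)$ have eigenvalues $1/2$ and $n/(2n-4)$. Vectors orthogonal to these and to the constants vanish on $V'$. Hence $\hat{\mathcal M}_1=\hat{\mathcal M}_2=1+(n-2)^2/n^2<2$.

In a connected spanning subgraph $H$ with at most $c$ loops, at most $c+1$ nodes are adjacent to both $1$ and $2$. Every other node outside $V'$ is at distances one and three from them. So $\bar d_H(1)+\bar d_H(2)\ge4(n-c-3)/n$, and Lemma 2 applies. $\blacksquare$

## V. High Voltage Electric Grid Application

Let $G$ describe the candidate transmission lines and $V'$ the renewable buses. We consider two planning scenarios.

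### A. Scenario 1

> Lines must be selected now. Their susceptances will be tuned later, once the relative importance of the renewable buses is known. Can a selection with few loops remain nearly optimal whatever the priorities turn out to be?

**Theorem 12.** *Let $G$ have no $K_h$ minor. There is a connected spanning subgraph $H$ with at most $C_h(l-1)$ loops, and at most $2(l-1)$ if $G$ is planar, with the following property. For every $b\in\mathcal X$, some $b'\in\mathcal X$ supported on $H$ satisfies*

$$\hat{\mathcal M}_k(b')\le C_h\,\hat{\mathcal M}_k(b)\qquad\text{for all }k\in V'.$$

*Proof.* Take $H$ from Lemma 6 with $N=V'$. Given $b$, choose $o\in V'$ of least vulnerability. Then (3) gives $\Omega_{ko}(b)\le4\hat{\mathcal M}_k(b)$ for $k\in V'$. By Lemmas 2 and 6, some $b^1\in\mathcal X$ supported on $H$ has

$$\hat{\mathcal M}_o(b^1)=\bar d_H(o)^2\le C_h\bar d_G(o)^2\le C_h\hat{\mathcal M}_o(b).$$

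Take $b^\circ$ from Lemma 7, and normalize $b^\circ+b^1$ to $b'$. For $k\in V'$ and every $u$,

$$|u_k-\bar u|\le|u_k-u_o|+|u_o-\bar u|\le C_h\hat{\mathcal M}_k(b)^{1/2}\mathcal E_{b'}(u)^{1/2}.\qquad\blacksquare$$

The same $H$ is thus within a constant factor of optimal for every nondecreasing function of the vulnerabilities on $V'$ that is homogeneous of degree one. This includes all weighted sums and weighted maxima.

### B. Scenario 2

> A planner can afford only $c$ lines beyond a spanning tree. How much robustness is attainable, and which lines should be chosen?

On a planar grid, Theorem 1 answers the first question within a constant factor using two convex programs: the semidefinite program of [1] for $\mathcal V$, and (5) for $\Gamma(c+1)$. For the second question, Section III-E constructs $G'$ from a solution of (5), shortest paths, and the partitions in (P2). Solving the semidefinite program on $G'$ then gives a design within a constant factor of $\mathcal V_c$. For a radial design, this procedure works on any topology.

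## VI. Conclusion

On topologies excluding a fixed minor, the least worst-case vulnerability attainable with $c$ loops is $\mathcal V+\Gamma(c+1)^2$ up to constants. A number of loops proportional to the number of disturbed nodes always suffices for a bounded loss. With fewer loops, the worst loss grows logarithmically.

These results concern the small-angle measure. We have not imposed the additional synchronization constraint of [1] or considered line failures. The constants are not optimized, so the theorems describe scaling and do not give useful numerical margins for a small test system.

It remains open whether the upper bound in Theorem 1 holds on all graphs when $c\ge1$. For unrestricted topologies, Corollary 8 and Theorem 10 already show that the worst loss is $\Theta(\log l)$ whenever $c\le l^{1-\varepsilon}$ with $\varepsilon>0$ fixed.

## Appendix A: Proof of Proposition 3

Let $b$ attain $\mathcal V$, and define a probability measure on $V$ by $\eta_v=\frac14\sum_jb_{vj}+\frac1{2n}$. Fix $k\in V'$. Put $y_r=\eta(B(k,r))^{-1/2}$, and let $R$ be the least $r\ge0$ with $\eta(B(k,r))>1/4$. We first show that

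$$\sum_{r<R}(r+1)y_r^2\le32\mathcal V.\tag{16}$$

Assume $R\ge1$. For $1\le i\le R$, let $a_i$ be the total weight of the edges between distances $i-1$ and $i$ from $k$. The ball $B(k,R-1)$ has at most $n/2$ nodes, so each $a_i$ is positive. As in the Nash-Williams bound, take

$$u_v=\sum_{d(k,v)<i\le R}\frac1{a_i}.$$

Then $\mathcal E_b(u)=u_k=\sum_i1/a_i$ and $\bar u\le u_k/2$. By (2), $\sum_i1/a_i\le4\mathcal V$.

Cauchy–Schwarz gives

$$\frac j{a_1+\dots+a_j}\le\frac4{j(j+1)^2}\sum_{i\le j}\frac{i^2}{a_i}\le2\Big(\frac1{j^2}-\frac1{(j+1)^2}\Big)\sum_{i\le j}\frac{i^2}{a_i}.$$

Summing yields the classical inequality $\sum_{j\le R}j/(a_1+\dots+a_j)\le2\sum_i1/a_i$. Since $\eta(B(k,j-1))\ge\frac14(a_1+\dots+a_j)$, this proves (16). Because $y_r$ is nonincreasing, (16) also gives

$$y_r\le\frac{8\sqrt{\mathcal V}}{r+1}\qquad(r<R).\tag{17}$$

Now let $\mu'$ attain $\Gamma(q')$. Put $\mu=(\mu'+\eta)/2$ and $x_r=\mu(B(k,r))^{-1/2}$, so that $x_r\le\sqrt2\,y_r$. Write

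$$(x_r-\sqrt q)_+=(x_r-\sqrt{2q'})_++z_r,\qquad z_r=\big(\min\{x_r,\sqrt{2q'}\}-\sqrt q\big)_+.$$

The first terms sum, over $r<D$, to at most $\sqrt2\,\Gamma(q')$. The terms $z_r$ fall into three cases.

**Case 1:** $r\ge R$. Here $z_r\le\sqrt8$, so these terms total at most $\sqrt8D\le C\sqrt{\mathcal V}$.

**Case 2:** $r+1\le\sqrt{\mathcal V/q'}$. Since $z_r\le\sqrt{2q'}$, these terms total at most $\sqrt{2\mathcal V}$.

**Case 3:** all other $r$ with $z_r>0$. By (17), they satisfy $\sqrt{\mathcal V/q'}<r+1<12\sqrt{\mathcal V/q}$. The sum of $1/(r+1)$ over this range is at most $C\ln(2q'/q)$. Cauchy–Schwarz and (16) bound these terms by $C\sqrt{\mathcal V\ln(2q'/q)}$.

The measure $\mu$ does not depend on $k$, so (6) completes the proof. $\blacksquare$

## Appendix B: Proof of Lemma 6

The construction follows [15], [16]. Their theorems concern distances in a minor. We need distances in a subgraph, so we give the argument in full.

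**The forest.** Put $\delta(v)=d(v,N)$, $\Delta_i=(2\tau)^i$ and $U_0=N$. At stage $i\ge1$, apply (P2) to $G-U_{i-1}$ with $\Delta=\Delta_i$. *Absorb* every cluster that ends a chain of at most $\tau$ clusters whose first member is adjacent to $U_{i-1}$. Let $U_i$ be the union of $U_{i-1}$ and the absorbed clusters.

Process the absorbed clusters in increasing order of the length of their shortest such chain. Attach each by one edge to its predecessor in that chain, or to $U_{i-1}$ if it is first. Span it by a breadth-first tree from the end of that edge. Each absorbed cluster then lies in one tree of $F$, and the nodes of $U_i$ have depth at most $\sum_{j\le i}\tau(\Delta_j+1)\le4\tau\Delta_i$.

By (P2), the construction has the following property.

$(*)$ *If a walk in $G-U_{i-1}$ starts at a neighbor of $U_{i-1}$ and has at most $\Delta_i$ edges, then its ends are joined by a chain of at most $\tau$ clusters absorbed at stage $i$.*

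In particular, for $i\ge1$, $U_i$ contains every node with $\delta(v)\le\Delta_i$. The process therefore ends, and each $v\in U_i\setminus U_{i-1}$ satisfies

$$\Delta_{i-1}\le\delta(v)\le\operatorname{depth}(v)\le4\tau\Delta_i\le8\tau^2\delta(v).\tag{18}$$

This proves the first assertion.

**The extra edges.** For each pair of trees adjacent in $G$, put into $A$ one edge between them whose ends have the least total depth. Contracting the trees and applying (P1) gives $|A|\le\kappa(|N|-1)$.

Let $\rho(x,y)$ be the distance in $H$ between the roots of $x$ and $y$. It obeys the triangle inequality, and for every edge $xy$ of $G$,

$$\rho(x,y)\le\operatorname{depth}(x)+\operatorname{depth}(y)+1.\tag{19}$$

**A local estimate.** We claim that

$$\delta(x)\ge8\tau\ \text{ and }\ d(x,y)\le\frac{\delta(x)}{8\tau}\quad\Longrightarrow\quad\rho(x,y)\le C_h\delta(x).\tag{20}$$

Let $P$ be a shortest path from $x$ to $y$. Let $i$ be least such that $P$ meets $U_i$, say at $z$. Since $\delta(z)\ge\delta(x)/2$, we have $i\ge1$, and (18) shows that $P$ has at most $\Delta_i$ edges. Since $x\notin U_{i-1}$, (18) also gives $\Delta_{i-1}\le\delta(x)$.

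The path $P$ lies in $G-U_{i-1}$. So $z$ and $y$ are joined by a chain of at most $\tau$ clusters of stage $i$, the first of which is absorbed. Consider a maximal run of unabsorbed clusters in this chain. It is traversed by a walk in $G-U_i$ with at most $2\tau\Delta_i=\Delta_{i+1}$ edges. This walk starts next to the preceding absorbed cluster, and ends at $y$ or next to the following absorbed cluster. Replace the run using $(*)$ at stage $i+1$.

After all replacements, $z$ and $y$ are joined by a chain of at most $\tau^2$ clusters, each contained in $U_{i+1}$ and in a single tree. By (19),

$$\rho(z,y)\le\tau^2(8\tau\Delta_{i+1}+1)\le C_h\delta(x).$$

The same argument bounds $\rho(z,x)$, which proves (20).

**Distances to hubs.** Let $s,t\in N$, and move along a shortest path from $s$ to $t$. At a node $x$ with $\delta(x)<8\tau$, advance one edge. At any other node, advance $\lfloor\delta(x)/(8\tau)\rfloor\ge\delta(x)/(16\tau)$ edges. This never passes $t$, because $\delta(x)\le d(x,t)$. By (18)–(20), the $\rho$-distance covered in each move is at most $C_h$ times its number of edges. Hence $d_H(s,t)\le C_hd(s,t)$.

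Finally, let $v\in V$ have root $t$, and let $s\in N$. By (18), $\operatorname{depth}(v)\le C_hd(v,s)$, and so $d(t,s)\le C_hd(v,s)$. Therefore

$$d_H(v,s)\le\operatorname{depth}(v)+d_H(t,s)\le C_hd(v,s).\qquad\blacksquare$$
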